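# Beyond Uniform Sampling: The Exact Cost of Misspecification for Fourier Least Squares on the Circle

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares amplifies the uniform approximation error of a linear model by the Lebesgue constant of its features. For the first $d$ Fourier features on the circle and uniform inputs, this constant is of order $\log d$. We determine its worst-case order when the input density may vary by a factor of at most $\kappa>1$. Up to constants depending only on $\kappa$, it equals $d^{\alpha(\kappa)}$, where

$$\alpha(\kappa)=\frac12-\frac{\tau}{\pi},\qquad \tan\tau-\tau=\frac{\pi}{\kappa-1},\qquad 0<\tau<\frac\pi2 .$$

An explicit square-wave density attains this order. The same exponent gives the exact worst-case growth of the polynomials orthonormal on the circle with respect to such densities. This solves the version of Steklov's problem with two-sided bounds on the weight, for which the earlier upper and lower bounds had different exponents. As an application, we consider regression with Gaussian noise over a Hölder ball of order $s>1/2$, with $d$ chosen before seeing the data. In the worst case over these densities, the best uniform rate of Fourier least squares is the minimax rate for smoothness $s-\alpha(\kappa)$.

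## 1 Introduction

Bandit and reinforcement learning algorithms need regression estimates that are accurate at every input. When a linear model with $d$ features is misspecified, the uniform error of an estimate can exceed that of the best linear approximation by a factor $\sqrt d$ [Du et al., 2020, Lattimore et al., 2020]. Anonymous [2025] showed that, for least squares, the right factor is the *Lebesgue constant* of the features under the input distribution. For Fourier features and uniform inputs this is only $\mathcal O(\log d)$. They offered this as a possible reason for the empirical success of the Fourier basis [Konidaris et al., 2011].

Inputs are rarely exactly uniform. The standard assumption in nonparametric regression is that their density is bounded above and below, say with ratio $\kappa$. Splines and wavelets keep bounded Lebesgue constants under this assumption [Huang, 2003, Chen and Christensen, 2015]. Proposition 6 of Anonymous [2025] asserts that every feature map is stable in a similar way, losing at most a factor $\kappa$. For Fourier features, the question is tied to Steklov's problem on the size of orthogonal polynomials. There it is known that polynomial growth can occur [Denisov, 2018], but to our knowledge the exponent was not known for any $\kappa>1$.

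Our main result determines the exponent for every $\kappa>1$. On the circle, the worst Lebesgue constant of $d$ Fourier features is of order $d^{\alpha(\kappa)}$, with no logarithmic gap between the bounds. The same holds for the uniform norm of the orthonormal polynomial of degree $d$. The exponent is positive as soon as $\kappa>1$, so the stability assertion fails. As $\kappa\to\infty$ it tends to $1/2$, the exponent of the worst feature maps.

The upper bound rests on a new inequality. To each residual of the least-squares projection of the first omitted frequency we attach an analytic function. We show that, away from the boundary of the disk, this function essentially stays in a sector of half-angle $\pi\alpha(\kappa)$. The angle comes from an extremal problem over all admissible densities, which we solve exactly by showing that every maximizer is a square wave in a suitable phase variable.

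## 2 Problem Formulation

Let $\mathcal X=[-\pi,\pi)$, identified with the unit circle through $z=e^{ix}$, and let $\nu$ be the uniform probability measure. Norms $\|\cdot\|_r$ refer to $\nu$. The learner observes $y_t=f(x_t)+\eta_t$ for $t=1,\dots,n$, where $f$ is bounded and unknown.

**Assumption 1** (Bounded density ratio)**.** *The inputs are i.i.d. with law proportional to $w\,d\nu$. For a fixed $\kappa>1$, the weight $w$ belongs to*
$$\mathcal W_\kappa:=\{w\text{ measurable}:1\le w\le\kappa\}.$$

**Assumption 2** (Gaussian noise)**.** *The $\eta_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the inputs.*

Assumption 2 is used only in Theorem 9. For odd $d=2m+1$, the feature map is
$$\boldsymbol\varphi_d(x)=\big(1,\sqrt2\cos x,\sqrt2\sin x,\dots,\sqrt2\cos mx,\sqrt2\sin mx\big)^\top .$$
Its span is $\mathcal F_d$, and the misspecification error is $\mathcal E_\infty(f)=\inf_{g\in\mathcal F_d}\|f-g\|_\infty$.

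As $n\to\infty$, the ordinary least-squares (OLS) fit $\widehat f_{n,d}$ converges to $\Pi_{d,w}f$, the orthogonal projection of $f$ onto $\mathcal F_d$ in $L^2(w\,d\nu)$. The Lebesgue constant is
$$\Lambda_{d,w}:=\sup_{\|f\|_\infty\le1}\|\Pi_{d,w}f\|_\infty ,$$
and Lebesgue's lemma gives
$$\|f-\Pi_{d,w}f\|_\infty\le(1+\Lambda_{d,w})\,\mathcal E_\infty(f).\tag{1}$$

**Definition 1** (Amplification exponent)**.** *Let $\tau\in(0,\pi/2)$ be the unique solution of $\tan\tau-\tau=\pi/(\kappa-1)$. We set $\alpha=\alpha(\kappa):=\frac12-\frac\tau\pi$.*

The function $\alpha$ is smooth and increasing from $(1,\infty)$ onto $(0,1/2)$, and $\sin\pi\alpha=\cos\tau$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

## 3 Characterizing the Lebesgue constant

**Theorem 1.** *For every $\kappa>1$ and every odd $d$,*
$$c\,d^{\alpha(\kappa)}\le\sup_{w\in\mathcal W_\kappa}\Lambda_{d,w}\le C\,d^{\alpha(\kappa)}.$$

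The proofs for this section are in Appendix B. From Definition 1,
$$\alpha(\kappa)\sim\frac{\kappa-1}{\pi^2}\quad(\kappa\to1),\qquad \frac12-\alpha(\kappa)\sim\Big(\frac{3}{\pi^2\kappa}\Big)^{1/3}\quad(\kappa\to\infty).$$

| $\kappa$ | 2 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $\alpha(\kappa)$ | 0.070 | 0.157 | 0.216 | 0.359 | 0.433 |

Table 1: Rounded values of the amplification exponent.

The lower bound needs only the simplest misspecified target, the first frequency left out of the model. Define
$$f_d(x):=\cos\big((m+1)x\big),\qquad w^{(d)}(x):=\begin{cases}\kappa&\text{if }\sin(d|x|)<-\sin\pi\alpha,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 2.** *Let $\kappa>1$.*

*(a) For every odd $d$, $\ \|f_d-\Pi_{d,w^{(d)}}f_d\|_\infty\ge c\,d^\alpha$.*

*(b) Let $\varepsilon_d\to0$ be a positive sequence, and give $\mathcal W_\kappa$ the $L^1$ metric. Every $w$ in a dense $G_\delta$ subset of $\mathcal W_\kappa$ satisfies $\|f_d-\Pi_{d,w}f_d\|_\infty\ge\varepsilon_d\,d^\alpha$ for infinitely many odd $d$.*

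Thus a single, generic density exhibits the exponent $\alpha$ along a subsequence.

**Cosine and polynomial features.** For even $w$, the projection onto $1,\cos x,\dots,\cos mx$ on $[0,\pi]$ is the restriction of $\Pi_{d,w}$ to even functions. Both functions in (2) are even, so Theorem 1 also holds for the cosine basis. Substituting $u=\cos x$, it holds for algebraic polynomials on $[-1,1]$ when the density ratio is measured against the arcsine law.

**Stability under a change of measure.** Proposition 6 of Anonymous [2025] is stated on a discrete domain. Restrict $w^{(d)}$ and the constant weight to an equispaced grid, and refine the grid with $d$ fixed. The Gram matrices and the Lebesgue constants converge to those on the circle. The proposition would therefore give $d^\alpha=\mathcal O(\kappa\log d)$, which is false. Its proof applies the positive semidefinite order between two matrices to their off-diagonal bilinear forms, which that order does not control.

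### 3.1 The size of the orthonormal polynomials

Let $\psi_k=\psi_{k,w}$ be the polynomials in $z$ that are orthonormal in $L^2(w\,d\nu)$, with positive leading coefficients. Steklov's problem asks how large $\psi_k$ can be when the weight is bounded below. With bounds on both sides, the answer is the following.

**Theorem 3.** *For every $\kappa>1$ and $k\ge1$,*
$$c\,k^{\alpha(\kappa)}\le\sup_{w\in\mathcal W_\kappa}\|\psi_{k,w}\|_\infty\le C\,k^{\alpha(\kappa)}.$$
*Moreover, $\sup_k\sup_{w\in\mathcal W_\kappa}\|\psi_{k,w}\|_r$ is finite for $2\le r<1/\alpha(\kappa)$ and infinite for $r>1/\alpha(\kappa)$.*

## 4 Where the exponent comes from

Fix $N\ge1$. For a polynomial $q$ of degree at most $N$, let $q^*(z)=z^N\overline{q(1/\bar z)}$, and define the real vector space
$$\mathcal S_N:=\{q:q^*=q\}.$$
For $q\in\mathcal S_N$ the function $e^{-iNx/2}q(e^{ix})$ is real. In particular, $q\bar p$ is real on the circle for all $p,q\in\mathcal S_N$.

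Let $\omega$ be a weight bounded away from zero and infinity. A polynomial $p\in\mathcal S_N$ is *paraorthogonal* for $\omega$ if it is orthogonal to $z,\dots,z^{N-1}$ in $L^2(\omega\,d\nu)$. These monomials have the same complex span as $\{q\in\mathcal S_N:q(0)=0\}$. Hence, for each $b\in\mathbb C$, there is exactly one paraorthogonal $p_b$ with $p_b(0)=b$. It is the minimizer in
$$Q_\omega(b):=\min\Big\{\int|q|^2\omega\,d\nu:\ q\in\mathcal S_N,\ q(0)=b\Big\}.$$

These polynomials are least-squares residuals. For instance, when $N=d+1$ and $\omega=w$,
$$e^{-iNx/2}p_1(e^{ix})=2\,(f_d-\Pi_{d,w}f_d)(x).\tag{3}$$

The function $Q_\omega$ is a positive definite quadratic form on $\mathbb C=\mathbb R^2$. If $\lambda_+\ge\lambda_-$ are its eigenvalues, we call
$$e_N(\omega):=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}$$
its *eccentricity*. It does not change when $\omega$ is multiplied by a constant. The constant $\tau$ arises from the following extremal problem.

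**Proposition 4.** *Let $T$ be a strictly positive trigonometric polynomial of degree at most $N-1$. Then $e_N(w/T)\le\cos\tau$ for every $w\in\mathcal W_\kappa$.*

The eccentricity is the modulus of the Verblunsky coefficient of index $N-1$. Allowing the factor $T$ lets us move the origin to any point of the disk, which is the next step.

### 4.1 A sector inequality

Let $w\in\mathcal W_\kappa$, and let $p\in\mathcal S_N$ be nonzero and paraorthogonal for $w$. For $|a|<1$, define
$$G(a):=2p(a)\int\frac{\overline{p(\xi)}\,w(\xi)}{1-a\bar\xi}\,d\nu(\xi),\qquad P_a(\xi):=\frac{1-|a|^2}{|\xi-a|^2}.$$

**Theorem 5.** *For $|a|<1$, we have $\operatorname{Re}G(a)=\int|p|^2wP_a\,d\nu>0$ and*
$$|\arg G(a)|\le\pi\,\alpha\!\left(\kappa\Big(\frac{1+|a|^N}{1-|a|^N}\Big)^2\right).\tag{4}$$

The right side of (4) is at most $\pi\alpha(\kappa)+C|a|^N$, because $\alpha$ is smooth and bounded.

For $|\zeta|=1$, put $V_\zeta(y):=\operatorname{Re}G(\zeta e^{-y/N})$. This is a Poisson average of $|p|^2w$ around $\zeta$ at scale $y/N$. The sector inequality limits how fast it can change with the scale.

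**Proposition 6.** *For $|\zeta|=1$ and $1\le y\le Y$,*
$$c\,(Y/y)^{-2\alpha}\le\frac{V_\zeta(Y)}{V_\zeta(y)}\le C\,(Y/y)^{2\alpha}.$$

The right inequality will bound the Lebesgue constant, and the left one will bound $\psi_k$.

### 4.2 Densities that attain the bound

The lower bounds use a square wave that pushes $G$ to one edge of the sector for $x>0$ and to the other edge for $x<0$. The construction can be confined to any small arc. Let
$$\ell:=\frac{\sin^2\tau}{\sin\tau-\tau\cos\tau}.$$

**Proposition 7.** *We have $1\le\ell\le\kappa$. Let $0<\delta\le\pi$, and let $v\in\mathcal W_\kappa$ be smooth on the circle and equal to $\ell$ on $[-\delta,\delta]$. For every $N\ge2$ there is $w\in\mathcal W_\kappa$, equal to $v$ outside $[-\delta,\delta]$, whose paraorthogonal polynomial $p_1\in\mathcal S_N$ satisfies*
$$\|p_1\|_\infty\ge c(\kappa,\delta,v)\,N^\alpha,\qquad c(\kappa,\delta,v)>0 .$$
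*For $\delta=\pi$ one can take $w=w^{(N-1)}$, given by the formula in (2).*

The proofs for this section are in Appendix C.

## 5 Case study: Hölder targets

Let $\mathcal H^s$ be the unit ball of the periodic Hölder space of order $s>0$. In this section, constants may also depend on $s$ and $\sigma$. The best approximation error over $\mathcal H^s$ is of order $d^{-s}$. Even with infinite data, least squares loses $\alpha$ in this exponent.

**Corollary 8.** *For every $s>0$ and odd $d$,*
$$c\,d^{\alpha-s}\le\sup_{w\in\mathcal W_\kappa}\ \sup_{f\in\mathcal H^s}\|f-\Pi_{d,w}f\|_\infty\le C\,d^{\alpha-s}.$$
*If $s<\alpha$, there are a single $w\in\mathcal W_\kappa$ and a single $f\in\mathcal H^s$ with $\sup_d\|\Pi_{d,w}f\|_\infty=\infty$.*

With finitely many samples, no advance choice of $d$ recovers the loss.

**Theorem 9.** *Let Assumptions 1 and 2 hold, let $s>1/2$, and set*
$$r_n:=\Big(\frac{\log n}{n}\Big)^{\frac{s-\alpha}{2(s-\alpha)+1}}.$$
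*The following hold for all sufficiently large $n$.*

*(a) There is an odd $d$, depending only on $n,s,\kappa$, such that for every $w\in\mathcal W_\kappa$ and $f\in\mathcal H^s$, we have $\|\widehat f_{n,d}-f\|_\infty\le Cr_n$ with probability at least $0.9$.*

*(b) For every odd $d\le n$ there are $w\in\mathcal W_\kappa$ and $f\in\mathcal H^s$ such that $\|\widehat f_{n,d}-f\|_\infty\ge c\,r_n$ with probability at least $0.4$.*

For comparison, the minimax rate is $(\log n/n)^{s/(2s+1)}$ [Stone, 1982]. Least squares with splines or wavelets attains it under the same assumption on the density [Chen and Christensen, 2015]. The proofs for this section are in Appendix D.

## 6 Related works

**Steklov's problem.** Steklov conjectured that a weight bounded below has bounded orthonormal polynomials. Rakhmanov [1979] disproved this, and Aptekarev et al. [2016] showed that the extremal order under a lower bound alone is $\sqrt k$. Ambroladze [1991] obtained unbounded polynomials for a continuous positive weight.

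The closest work to ours is Denisov [2018], which treats $1\le w\le\kappa$ for $\kappa$ near one and for large $\kappa$. It gives polynomial upper and lower bounds with different exponents, both tending to $1/2$ as $\kappa\to\infty$. Perturbative $L^r$ bounds for some $r>2$ appear there and in Denisov and Rush [2017]. The difference of two consecutive polynomial projections is the rank-one projection onto $\psi_k$, so Denisov's lower bound already implies that Lebesgue constants can grow polynomially. Our contribution is the exact order for every $\kappa$.

**Uniform error of series regression.** Newey [1997], Huang [2003], Belloni et al. [2015] and Chen and Christensen [2015] study uniform rates for series least squares. Anonymous [2025] gives finite-sample bounds in terms of the Lebesgue constant and reduces this constant with auxiliary features. Maran and Szepesvári [2026] obtain logarithmic amplification for kernels with monotone spectra, assuming that the spectral projections have logarithmic Lebesgue constants.

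**Techniques.** Herglotz transforms of $|p|^2w$ are a standard tool for orthogonal polynomials [Khrushchev, 2001, Simon, 2005]. Two-valued extremal densities are typical of Markov's moment problem [Krein and Nudel'man, 1977]. Deducing integrability of an analytic function from a bound on its argument is classical [Zygmund, 1959]. Fractional powers of $1-z$ also appear in the constructions of Aptekarev et al. [2016] and Denisov [2018]. To our knowledge, Proposition 4, Theorem 5 and the matching construction are new.

## 7 Conclusion

For Fourier features on the circle, a density ratio $\kappa>1$ turns the worst-case amplification of least squares from $\log d$ into $d^{\alpha(\kappa)}$. The same exponent governs the orthonormal polynomials, their critical integrability and the loss of smoothness in uniform regression.

Our results are one-dimensional, and Theorem 9 does not cover a data-dependent choice of $d$. The exact exponent in several variables, and the endpoint $r=1/\alpha$ in Theorem 3, are not settled here.

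## References

M. U. Ambroladze. On the possible rate of growth of polynomials orthogonal with a continuous positive weight. *Mat. Sbornik*, 182, 1991.

Anonymous. Beyond least squares: Uniform approximation and the hidden cost of misspecification. Conference submission, 2025. See also arXiv:2612.22499. Statement numbers refer to the submission.

A. Aptekarev, S. Denisov, and D. Tulyakov. On a problem by Steklov. *J. Amer. Math. Soc.*, 29, 2016.

A. Belloni, V. Chernozhukov, D. Chetverikov, and K. Kato. Some new asymptotic theory for least squares series: Pointwise and uniform results. *J. Econometrics*, 186, 2015.

X. Chen and T. Christensen. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics*, 188, 2015.

S. Denisov. The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. *Sbornik: Mathematics*, 209, 2018.

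S. Denisov and K. Rush. Orthogonal polynomials on the circle for the weight $w$ satisfying conditions $w,w^{-1}\in\mathrm{BMO}$. *Constr. Approx.*, 46, 2017.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

J. Huang. Local asymptotics for polynomial spline regression. *Ann. Statist.*, 31, 2003.

S. Khrushchev. Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$. *J. Approx. Theory*, 108, 2001.

G. Konidaris, S. Osentoski, and P. Thomas. Value function approximation in reinforcement learning using the Fourier basis. In *AAAI*, 2011.

M. G. Krein and A. A. Nudel'man. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

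D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

W. Newey. Convergence rates and asymptotic normality for series estimators. *J. Econometrics*, 79, 1997.

E. A. Rakhmanov. On Steklov's conjecture in the theory of orthogonal polynomials. *Mat. Sbornik*, 108, 1979.

B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1*. AMS, 2005.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8, 2015.

A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## A General-interest results

We use the following classical facts. For (F1), see Simon [2005, Section 1.7]. For the others, see DeVore and Lorentz [1993] and Zygmund [1959].

**(F1) Bernstein–Szegő approximation.** Let $\omega$ be bounded away from zero and infinity. Let $E\ne0$ have degree at most $N-1$ and be orthogonal to $z,\dots,z^{N-1}$ in $L^2(\omega\,d\nu)$, so that $E$ is a multiple of the reversed orthogonal polynomial of degree $N-1$. Then $E$ has no zeros in the closed unit disk. Moreover, there is $\beta>0$ such that
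$$\int U\omega\,d\nu=\beta\int\frac{U}{|E|^2}\,d\nu$$
for all trigonometric polynomials $U$ of degree at most $N-1$.

**(F2) Polynomial inequalities.** If $F$ is a finite combination of functions $e^{iux}$ with real $|u|\le\vartheta$, then $\|F'\|_\infty\le\vartheta\|F\|_\infty$ on $\mathbb R$ (Bernstein). If $q$ is a polynomial of degree at most $N$, $1\le r\le\infty$ and $0<\rho<1$, then
$$\|q\|_r\le\rho^{-N}\|q(\rho\,\cdot)\|_r,\qquad \|q\|_\infty\le C_rN^{1/r}\|q\|_r .$$
The first bound is monotonicity of integral means applied to $q^*$. The second is Nikolskii's inequality.

**(F3) Approximation.** If $f\in\mathcal H^s$, then $\mathcal E_\infty(f)\le C_sd^{-s}$ (Jackson). If $0<\alpha<1$ and $\|g(\cdot+u)-g\|_1=\mathcal O(|u|^\alpha)$, then the Fejér mean of $g$ of degree $N-1$ is within $\mathcal O(N^{-\alpha})$ of $g$ in $L^1$.

**Lemma 1.** *Let $\mathcal G$ be analytic on the upper half-plane, with $\operatorname{Re}\mathcal G>0$ and $|\arg\mathcal G(z)|\le\pi\alpha+C_0e^{-\operatorname{Im}z}$. Then, for $1\le y\le Y$,*
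$$\big|\log|\mathcal G(iY)|-\log|\mathcal G(iy)|\big|\le2\alpha\log(Y/y)+C_1,$$
*where $C_1$ depends only on $C_0$.*

*Proof.* Let $\chi(z)=z+i\sqrt{-iz}$, with the principal square root. On the closed upper half-plane, $\operatorname{Im}\chi(z)\ge\sqrt{|z|/2}$. Write $\log(\mathcal G\circ\chi)=u+iv$. The harmonic function $v$ is bounded, and its boundary values satisfy
$$|v(x)|\le\pi\alpha+C_0e^{-\sqrt{|x|/2}}.$$

Choose $y_0\le Y_0$ with $\chi(iy_0)=iy$ and $\chi(iY_0)=iY$. Since $y=y_0+\sqrt{y_0}\ge1$, we have $y_0\ge1/4$ and $Y_0/y_0\le3Y/y$. The conjugate Poisson formula gives
$$u(iy_0)-u(iY_0)=\frac1\pi\int_{\mathbb R}v(x)\Big(\frac{x}{x^2+y_0^2}-\frac{x}{x^2+Y_0^2}\Big)dx .$$
The kernel in parentheses has $L^1(\mathbb R)$ norm $2\log(Y_0/y_0)$ and is bounded by $2$. So the term $\pi\alpha$ contributes at most $2\alpha\log(Y_0/y_0)$, and the integrable remainder contributes a constant. $\square$

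**Lemma 2.** *Let $R$ be bounded and $2\pi$-periodic, with $\widehat R(k)=0$ for $|k|\le2$. Let $F$ be as in (F2), with $\vartheta\ge1$. On a compact interval $I$ of length at most $2\pi$, let $A\in C^1(I)$, and let $\phi\in C^2(I)$ be real with $|\phi'|\ge\vartheta/2$ and $|\phi''|\le C_0$. Then*
$$\Big|\int_IA\,R(\phi)\,F\,dx\Big|\le\frac{C_1}{\vartheta}\Big(\sup_I|A|+\int_I|A'|\Big)\|F\|_\infty ,$$
*where $C_1$ depends only on $C_0$ and $\|R\|_\infty$.*

*Proof.* Let $R_j$ be the $j$-th periodic antiderivative of $R$ with mean zero. For $j\ge1$,
$$\|R_j\|_\infty\le\sum_{|k|\ge3}|\widehat R(k)|\,|k|^{-j}\le C_1\,3^{-j}.$$
Put $A_j=A/(\phi')^j$ and $I_j=\int_IA_jR_j(\phi)F^{(j)}$. Integration by parts gives
$$I_j+I_{j+1}=\big[A_{j+1}R_{j+1}(\phi)F^{(j)}\big]_{\partial I}-\int_IA_{j+1}'R_{j+1}(\phi)F^{(j)} .$$
By Bernstein's inequality and the bounds on $\phi$,
$$|I_j+I_{j+1}|\le C_1(j+1)\Big(\frac23\Big)^j\frac1\vartheta\Big(\sup_I|A|+\int_I|A'|\Big)\|F\|_\infty .$$
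The same bounds show that $I_j\to0$. Summing over $j\ge0$ with alternating signs bounds $I_0$. $\square$

## B Proofs from Section 3

These proofs use the results of Section 4, which are proved independently in Appendix C.

### B.1 Proof of Theorem 2

Part (a) follows from (3) and Proposition 7 with $\delta=\pi$ and $N=d+1$.

For (b), note that $\mathcal W_\kappa$ is complete in the $L^1$ metric. Let $O_j$ be the set of $w$ such that $\|f_d-\Pi_{d,w}f_d\|_\infty>\varepsilon_dd^\alpha$ for some odd $d\ge j$. This set is open, since $\Pi_{d,w}f_d$ depends continuously on finitely many moments of $w$.

It is also dense. Any element of $\mathcal W_\kappa$ can be approximated by a smooth $v\in\mathcal W_\kappa$ that equals $\ell$ on $[-\delta,\delta]$, with $\delta$ as small as we wish. The weights of Proposition 7 are within $\kappa\delta/\pi$ of $v$. By (3), they belong to $O_j$ for all large even $N$. Baire's theorem applied to $\bigcap_jO_j$ completes the proof. $\square$

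### B.2 Proof of Theorem 1

Theorem 2(a) gives $\Lambda_{d,w^{(d)}}\ge\max\{1,cd^\alpha-1\}\ge cd^\alpha/2$, which is the lower bound.

For the upper bound, fix $w\in\mathcal W_\kappa$ and $|\zeta|=1$. Let
$$K(z)=\sum_{k<d}\psi_k(z)\overline{\psi_k(\zeta)}$$
be the reproducing kernel at $\zeta$ for polynomials of degree less than $d$. Multiplication by $z^m$ maps the complexification of $\mathcal F_d$ isometrically onto this space. Hence $\Lambda_{d,w}=\sup_\zeta\int|K|w\,d\nu$.

Since $w\ge1$, every polynomial $q$ of degree less than $d$ satisfies $\|q\|_\infty^2\le d\int|q|^2w\,d\nu$. It follows that
$$\int|K|^2w\,d\nu=K(\zeta)\le d,\qquad\|K\|_\infty\le d .$$

**Reduction to a paraorthogonal polynomial.** Take $N=d$ and $p(z)=(1-\bar\zeta z)K(z)$. For $1\le j\le d-1$, the reproducing property gives
$$\int p\,\overline{\xi^j}\,w\,d\nu=\int K\,\overline{(\xi^j-\zeta\xi^{j-1})}\,w\,d\nu=0 .$$
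Reversal in degree $d-1$ is an antiunitary involution. Uniqueness of the reproducing kernel therefore gives $z^{d-1}\overline{K(1/\bar z)}=\zeta^{d-1}K(z)$, and so $p^*=-\zeta^dp$. After multiplication by a unimodular constant, $p$ belongs to $\mathcal S_d$ and is paraorthogonal.

**The smallest scale.** For $a=\zeta e^{-1/d}$ and $|\xi|=1$, we have $|\xi-\zeta|\le2|\xi-a|$ and $1-|a|^2\le2/d$. Thus
$$V_\zeta(1)\le\frac8d\int|K|^2w\,d\nu\le8 .$$
Proposition 6 now gives $V_\zeta(Y)\le CY^{2\alpha}$ for $Y\ge1$.

**Summing over scales.** For $0<Y\le d$, let $I_Y$ be the arc centered at $\zeta$ with $\nu(I_Y)=Y/d$. When $a=\zeta e^{-Y/d}$, we have $P_a\ge cd/Y$ on $I_Y$. Hence, for $1\le Y\le d$,
$$\int_{I_Y}|p|^2w\,d\nu\le C\,\frac Yd\,Y^{2\alpha}.$$
Outside $I_{Y/2}$ we have $|\xi-\zeta|\ge Y/d$, so $|K|\le(d/Y)|p|$. By the Cauchy–Schwarz inequality,
$$\int_{I_Y\setminus I_{Y/2}}|K|w\,d\nu\le CY^\alpha .$$
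Sum this over the values $Y=d,d/2,d/4,\dots$ that are at least $1$. Since $\alpha>0$, the sum is at most $Cd^\alpha$. The remaining arc has measure at most $1/d$ and contributes at most $\kappa$. $\square$

### B.3 Proof of Theorem 3

Let $N=k+1$ and $E(z)=z^k\overline{\psi_k(1/\bar z)}$, so that $E^*=z\psi_k$. Both $E$ and $E^*$ are orthogonal to $z,\dots,z^k$. Hence $E+E^*$ and $i(E-E^*)$ are paraorthogonal, with norm at most $2$ in $L^2(w\,d\nu)$. For the upper bounds it suffices to treat these two polynomials. Let $p$ be either of them.

**Uniform upper bound.** The Poisson kernel is bounded when $|a|=1/e$, so $V_\zeta(N)\le C$. Proposition 6 gives $V_\zeta(1)\le CN^{2\alpha}$ for every $\zeta$. By subharmonicity and $w\ge1$,
$$|p(a)|^2\le\int|p|^2P_a\,d\nu\le\operatorname{Re}G(a).\tag{5}$$
Thus $|p|\le CN^\alpha$ on the circle of radius $e^{-1/N}$. By (F2), $\|p\|_\infty\le CN^\alpha$.

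**Upper bound in $L^r$.** Let $2\le r<1/\alpha$, and choose $\alpha'\in(\alpha,1/r)$. By (4), there is $u>0$, depending only on $\kappa$ and $r$, such that $|\arg G|\le\pi\alpha'$ on the closed disk of radius $\rho=e^{-u/N}$. The mean value property of $G^{r/2}$ gives
$$\cos\Big(\frac{\pi r\alpha'}2\Big)\int|G(\rho\xi)|^{r/2}d\nu(\xi)\le|G(0)|^{r/2}\le\Big(\frac4{\cos\pi\alpha}\Big)^{r/2}.$$
The cosine on the left is positive. Together with (5) and (F2), this bounds $\|p\|_r$ in terms of $\kappa$ and $r$ alone.

**Lower bounds.** The number $E(0)$ is the leading coefficient of $\psi_k$. It is at least $\kappa^{-1/2}$, because the monic orthogonal polynomial has norm at most that of $z^k$. Since $p_1=(E+E^*)/E(0)$, we get
$$\|p_1\|_\infty\le2\sqrt\kappa\,\|\psi_k\|_\infty .$$
Proposition 7 then gives $\|\psi_k\|_\infty\ge ck^\alpha$ for $w=w^{(k)}$. By Nikolskii's inequality, $\|\psi_k\|_r$ is at least a constant times $k^{\alpha-1/r}$. This is unbounded when $r>1/\alpha$. $\square$

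## C Proofs from Section 4

### C.1 Proof of Proposition 4

The set $\mathcal W_\kappa$ is weak-$*$ compact, and $e_N(w/T)$ is a continuous function of finitely many moments of $w/T$. Let $w$ be a maximizer, and let $e$ be the maximum. Choose a unit $b\in\mathbb C$ with $Q_{w/T}(b)=\lambda_+$. Then $Q_{w/T}(ib)=\lambda_-$.

**Step 1: a phase variable.** Put $E=(p_b-ip_{ib})/2$, so that $E^*=(p_b+ip_{ib})/2$. We have $E(0)=b$ and $E^*(0)=0$, so $E$ has degree at most $N-1$. It is orthogonal to $z,\dots,z^{N-1}$, and by (F1) it has no zeros in the closed disk.

Thus $B:=E^*/E$ is a finite Blaschke product with $B(0)=0$. It preserves $\nu$, since $\int B^j\,d\nu=0$ for all $j\ge1$. From $p_b=E(1+B)$ and $p_{ib}=iE(1-B)$, we have on the circle
$$|p_b|^2=2|E|^2(1+\operatorname{Re}B),\qquad|p_{ib}|^2=2|E|^2(1-\operatorname{Re}B).\tag{6}$$

**Step 2: the maximizer is a function of $B$.** The weight $w$ also maximizes $Q_{w'/T}(b)/Q_{w'/T}(ib)$ over $w'\in\mathcal W_\kappa$. Indeed, this ratio is at most the ratio of the eigenvalues of $Q_{w'/T}$, with equality at $w'=w$.

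Differentiate the logarithm of the ratio along the segment from $w$ to $w'$. The minimizers defining $Q$ vary smoothly, and their variation does not contribute to first order. We obtain
$$\int\Big(\frac{|p_b|^2}{\lambda_+}-\frac{|p_{ib}|^2}{\lambda_-}\Big)\frac{w'-w}{T}\,d\nu\le0\qquad\text{for all }w'\in\mathcal W_\kappa .$$
By (6), the expression in parentheses has the sign of $\operatorname{Re}B-e$, which vanishes only on a null set. Therefore, almost everywhere,
$$w=W(B),\qquad W(\xi):=1+(\kappa-1)\mathbf 1\{\operatorname{Re}\xi>e\}.$$

**Step 3: $|E|^2$ is proportional to $T$.** Let $U$ be a trigonometric polynomial of degree at most $N-1$. On the circle, $|E|^2=z^{-N}E^2B$. So, for $j\ge1$,
$$\frac{UB^j}{|E|^2}=\frac{z^NU\,B^{j-1}}{E^2}.$$
The right side is analytic on the closed disk and vanishes at $0$, so its integral is zero. By conjugation, the integral of $UB^j/|E|^2$ also vanishes for $j\le-1$.

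Expand $W$ in its Fourier series. The series still converges in $L^2(\nu)$ after composition with $B$, and hence
$$\int\frac{Uw}{|E|^2}\,d\nu=\widehat W(0)\int\frac{U}{|E|^2}\,d\nu .$$
Combining this with (F1) for $\omega=w/T$, we find $\beta'>0$ such that, for all such $U$,
$$\int Uw\Big(\frac1T-\frac{\beta'}{|E|^2}\Big)d\nu=0 .$$
The choice $U=|E|^2-\beta'T$ is admissible, and it gives
$$\int\frac{w\,U^2}{T|E|^2}\,d\nu=0 .$$
Therefore $|E|^2=\beta'T$.

**Step 4: evaluation.** By (6) and the invariance of $\nu$ under $B$,
$$\lambda_\pm=2\beta'\int(1\pm\cos x)W\,d\nu,\qquad\text{so}\qquad e=\frac{\int W\cos x\,d\nu}{\int W\,d\nu}.$$
Finally, $1\le W\le\kappa$ implies
$$\begin{aligned}\int W\,(\cos x-\cos\tau)\,d\nu&\le-\cos\tau+(\kappa-1)\int(\cos x-\cos\tau)_+\,d\nu\\&=-\cos\tau+\frac{\kappa-1}{\pi}(\sin\tau-\tau\cos\tau)=0 .\end{aligned}$$
The last equality is the definition of $\tau$. Hence $e\le\cos\tau$. $\square$

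### C.2 Proof of Theorem 5

**An identity.** Let $u=w\bar p$ on the circle and $h(z)=\sum_{j\ge0}\widehat u(j)z^j$. Then $h$ belongs to the Hardy space $H^2$, and $G=2ph$.

Paraorthogonality says that $\widehat u(-j)=0$ for $1\le j\le N-1$. The relation $p^*=p$ gives $u=\xi^{-N}\bar u$. Together these imply $u=h+\xi^{-N}\bar h$. For $q\in\mathcal S_N$ it follows that $q\bar pw=2\operatorname{Re}(qh)$ on the circle. Taking Poisson integrals,
$$\int q\,\bar p\,w\,P_a\,d\nu=2\operatorname{Re}\big(q(a)h(a)\big).\tag{7}$$
The case $q=p$ is the formula for $\operatorname{Re}G$.

**Moving $a$ to the origin.** Let $M(z)=(z+a)/(1+\bar az)$ and $S(z)=(1+\bar az)^N$. The map $q\mapsto\tilde q:=S\cdot(q\circ M)$ commutes with $*$. It is thus a linear bijection of $\mathcal S_N$, and $\tilde q(0)=q(a)$. Since $M$ carries $\nu$ to $P_a\,d\nu$, identity (7) becomes
$$\int\tilde q\,\overline{\tilde p}\,\omega\,d\nu=2\operatorname{Re}\big(\tilde q(0)h(a)\big),\qquad\omega:=\frac{w\circ M}{|S|^2}.\tag{8}$$

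In particular, $\tilde p$ is orthogonal to every element of $\mathcal S_N$ that vanishes at $0$. So it is the paraorthogonal polynomial for $\omega$ with value $b=p(a)$ at the origin.

Let $L$ be the symmetric operator on $\mathbb R^2$ associated with $Q_\omega$. By (8), $Lb=2\overline{h(a)}$, and so $G(a)=b\,\overline{Lb}$. In complex notation,
$$Lb=\frac{\lambda_++\lambda_-}{2}\big(b+e_N(\omega)\,\theta\,\bar b\big)$$
for some $|\theta|=1$. Thus $G(a)$ is a positive multiple of a number at distance $e_N(\omega)$ from $1$, and
$$|\arg G(a)|\le\arcsin e_N(\omega).\tag{9}$$

**Lowering the degree.** The polynomial $S_0(z)=S(z)-\bar a^N(z+a)^N$ has degree at most $N-1$. On the circle $|z+a|=|1+\bar az|$, so
$$1-|a|^N\le|S_0|/|S|\le1+|a|^N .$$
Take $T=|S_0|^2$. Then $\omega$ is a constant multiple of $w'/T$, where $w'\in\mathcal W_{\kappa'}$ and
$$\kappa'=\kappa\Big(\frac{1+|a|^N}{1-|a|^N}\Big)^2 .$$
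Proposition 4 gives $e_N(\omega)\le\sin(\pi\alpha(\kappa'))$. With (9), this proves (4). $\square$

### C.3 Proof of Proposition 6

Put $\mathcal G(z)=G(\zeta e^{iz/N})$. The point $a=\zeta e^{iz/N}$ satisfies $|a|^N=e^{-\operatorname{Im}z}$, so Lemma 1 applies by Theorem 5.

For $y\ge1$, inequality (4) bounds $|\arg\mathcal G(iy)|$ by a constant that is smaller than $\pi/2$ and depends only on $\kappa$. Hence $c|\mathcal G(iy)|\le V_\zeta(y)\le|\mathcal G(iy)|$, and the claim follows from Lemma 1. $\square$

### C.4 Proof of Proposition 7

In this proof, constants may also depend on $\delta$ and $v$. Since $\|p_1\|_\infty\ge|p_1(0)|=1$, it suffices to prove the estimate for large $N$.

**Step 1: the square wave.** Let $W$ be the $\pi$-periodic function equal to $\kappa$ on $(\pi\alpha,\pi/2)$ and to $1$ on the rest of $[0,\pi)$. The function $W(\phi)\cos\phi$ has only odd harmonics. Using $\pi/2-\pi\alpha=\tau$ and the definition of $\tau$, its first cosine and sine coefficients are
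$$1+\frac{\kappa-1}\pi(\tau-\sin\tau\cos\tau)=\ell\sin\tau,\qquad\frac{\kappa-1}\pi\sin^2\tau=\ell\cos\tau .$$
Therefore
$$W(\phi)\cos\phi=\ell\cos(\phi-\pi\alpha)+R(\phi),\tag{10}$$
where $R$ is bounded and $\widehat R(k)=0$ for $|k|\le2$. The first coefficient is at least $1$, so $\ell\ge1$. Bessel's inequality gives $\ell\le\kappa$.

**Step 2: two analytic functions.** Let $D$ be the outer function with $|D|^2=v$ on the circle and $D(0)>0$. It is smooth and zero-free on the closed disk, and $D(0)\ge1$. With principal branches, define
$$J(z)=\frac{(1-z)^\alpha}{(1-e^{i\delta}z)^{\alpha/2}(1-e^{-i\delta}z)^{\alpha/2}},\qquad g=\frac{zJ}{(1-z)D},\qquad h=-\frac{JD}{1-z}.$$
Both $g$ and $h$ belong to $H^1$, with $g(0)=0$ and $h(0)=-D(0)$.

The formula $\arg(1-e^{iu})=(u-\pi)/2$ for $0<u<2\pi$ shows that
$$\arg J(e^{ix})=\begin{cases}-\frac{\pi\alpha}{2}\operatorname{sgn}x,&0<|x|<\delta,\\ 0,&\delta<|x|<\pi.\end{cases}$$
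On the circle we also have
$$gh=\frac{J^2}{|1-z|^2},\qquad|h|=v|g|.\tag{11}$$

Let $\Delta(x)$ be the distance from $x$ to $\{0,\delta,-\delta\}$ along the circle. Since $\alpha<1/2$,
$$|g|\le C\Delta^{\alpha-1},\qquad\Big|\frac{d}{dx}g(e^{ix})\Big|\le C\Delta^{\alpha-2}.\tag{12}$$

**Step 3: the density.** Let $\phi(x)=Nx/2-\arg g(e^{ix})$. For $0<|x|<\delta$ we may take
$$\phi(x)=\frac{(N-1)x}{2}+\arg D(e^{ix})-\frac{\pi(1-\alpha)}2\operatorname{sgn}x .$$
Define $w(x)=W(\phi(x)\operatorname{sgn}x)$ for $0<|x|<\delta$, and $w=v$ elsewhere. When $\delta=\pi$, the function $D$ is constant, and $w=w^{(N-1)}$ almost everywhere.

Consider the real functions
$$F_g=2\operatorname{Re}(e^{-iNx/2}g)=2|g|\cos\phi,\qquad F_h=2\operatorname{Re}(e^{iNx/2}h).$$
By (11), $F_h=2v|g|\cos(\phi+2\arg J)$. Hence (10) gives
$$wF_g-F_h=2|g|\,R(\phi\operatorname{sgn}x)\,\mathbf 1\{|x|<\delta\}.\tag{13}$$

**Step 4: testing against $p_1$.** Let $F(x)=e^{-iNx/2}p_1(e^{ix})$. This function is real, its frequencies lie in $[-N/2,N/2]$, and $\|F\|_\infty=\|p_1\|_\infty$. Since $p_1h\in H^1$,
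$$\int FF_h\,d\nu=2\operatorname{Re}\big(p_1(0)h(0)\big)=-2D(0).\tag{14}$$

Next, splitting the circle according to whether $\Delta\le2|u|$, we get from (12) that $\|g(\cdot+u)-g\|_1\le C|u|^\alpha$. By (F3), the Fejér mean $g_N$ of degree $N-1$ satisfies $\|g-g_N\|_1\le CN^{-\alpha}$. Because $g(0)=0$, this mean lies in the span of $z,\dots,z^{N-1}$, so it is orthogonal to $p_1$ in $L^2(w\,d\nu)$. As $FF_g=2\operatorname{Re}(\bar p_1g)$, we obtain
$$\Big|\int FwF_g\,d\nu\Big|=\Big|2\operatorname{Re}\int\bar p_1\,(g-g_N)\,w\,d\nu\Big|\le CN^{-\alpha}\|p_1\|_\infty.\tag{15}$$

It remains to integrate (13) against $F$. By (12), the set $\{\Delta<1/N\}$ contributes at most $CN^{-\alpha}\|p_1\|_\infty$.

On each of the two intervals $\pm[1/N,\delta-1/N]$, apply Lemma 2 with $\vartheta=N/2$, amplitude $A=2|g|$ and phase $\pm\phi$. For large $N$ we have $\phi'\ge N/4$, and $\phi''$ is bounded independently of $N$. By (12), $\sup|A|+\int|A'|\le CN^{1-\alpha}$. Therefore
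$$\Big|\int F\,(wF_g-F_h)\,d\nu\Big|\le CN^{-\alpha}\|p_1\|_\infty.\tag{16}$$

Combining (14), (15) and (16) gives $2\le2D(0)\le CN^{-\alpha}\|p_1\|_\infty$. $\square$

## D Proofs from Section 5

### D.1 Proof of Corollary 8

The upper bound follows from (1), Theorem 1 and (F3). For the lower bound, note that $c_sd^{-s}f_d\in\mathcal H^s$ for some $c_s>0$, and apply Theorem 2(a).

If $s<\alpha$, take $w$ from Theorem 2(b) with $\varepsilon_d=1/\log(d+2)$. The operators $\Pi_{d,w}$ from the Hölder space to $L^\infty$ then have unbounded norms. The uniform boundedness principle provides $f$. $\square$

### D.2 Proof of Theorem 9

Let $d_n=(n/\log n)^{1/(2(s-\alpha)+1)}$, so that
$$r_n=d_n^{\alpha-s}=\sqrt{d_n\log n/n}.$$
Write $\boldsymbol\varphi=\boldsymbol\varphi_d$ and $\widehat\Sigma=\frac1n\sum_t\boldsymbol\varphi(x_t)\boldsymbol\varphi(x_t)^\top$. This matrix is almost surely invertible for $d\le n$.

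We have $\|\boldsymbol\varphi(x)\|_2^2=d$, and the spectrum of $\mathbb E\widehat\Sigma$ lies in $[1/\kappa,\kappa]$. By the matrix Chernoff inequality [Tropp, 2015, Theorem 5.1.1], the spectrum of $\widehat\Sigma$ lies in $[1/(2\kappa),2\kappa]$ with probability at least $1-2de^{-cn/d}$. This probability tends to one uniformly over $w$ and $d\le d_n\log n$. For such $d$ we work on this event.

With $u=f-\Pi_{d,w}f$, decompose $\widehat f_{n,d}-f=-u+H+Z$, where
$$H(x)=\boldsymbol\varphi(x)^\top\widehat\Sigma^{-1}\frac1n\sum_t\boldsymbol\varphi(x_t)u(x_t),\qquad Z(x)=\boldsymbol\varphi(x)^\top\widehat\Sigma^{-1}\frac1n\sum_t\boldsymbol\varphi(x_t)\eta_t .$$

**The design term.** The vectors $\boldsymbol\varphi(x_t)u(x_t)$ are centered, and $\mathbb E\,u(x_t)^2\le\mathcal E_\infty(f)^2$. Their average therefore has expected squared norm at most $d\,\mathcal E_\infty(f)^2/n$. By Markov's inequality and (F3), with probability at least $0.99-o(1)$,
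$$\|H\|_\infty\le Cd^{1-s}/\sqrt n .$$
The condition $s>1/2$ gives $d_n^{1-\alpha}=o(\sqrt n)$. So the last bound is $o(d^{\alpha-s})$, uniformly over $d\le2d_n$.

**Upper bound.** Given the inputs, $Z$ is a centered Gaussian trigonometric polynomial with pointwise variance at most $2\kappa\sigma^2d/n$. By Bernstein's inequality, $\|Z\|_\infty$ is at most twice the maximum of $|Z|$ over $4d$ equispaced points. A union bound gives $\|Z\|_\infty\le C\sqrt{d\log n/n}$ with probability $1-o(1)$.

Choose an odd $d\in[d_n,d_n+2]$. Together with Corollary 8 and the bound on $H$, this proves (a).

**Lower bound.** We distinguish three ranges of $d$.

1. *$d\le d_n$.* Take $w=w^{(d)}$ and $f=c_sd^{-s}f_d$. By Theorem 2(a), with probability at least $0.9$ we have $\|H-u\|_\infty\ge cd^{\alpha-s}\ge cr_n$. Given the inputs, $Z$ is symmetric. Hence $\|H-u+Z\|_\infty\ge\|H-u\|_\infty$ with conditional probability at least $1/2$.

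2. *$d_n<d\le d_n\log n$.* Take $w=1$ and $f=0$. The vectors $\boldsymbol\varphi(2\pi j/d)/\sqrt d$, $0\le j<d$, are orthonormal. The conditional covariance of $(Z(2\pi j/d))_j$ therefore dominates $\frac{\sigma^2d}{2\kappa n}I_d$. By Anderson's inequality, the maximum of $|Z|$ over these points stochastically dominates the maximum modulus of $d$ independent Gaussians with that variance. Hence $\|Z\|_\infty\ge c\sqrt{d\log d/n}\ge cr_n$ with probability $1-o(1)$.

3. *$d_n\log n<d\le n$.* Take $w=1$ and $f=0$. The conditional variances of $Z(x_1),\dots,Z(x_n)$ sum to $\sigma^2d$. One of them is therefore at least $\sigma^2d/n\ge\sigma^2r_n^2$, and $\|Z\|_\infty\ge\sigma r_n/2$ with probability at least $0.6$.

In each range the probability is at least $0.4$ for large $n$, which proves (b). $\square$
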